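\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\heading}[1]{\smallskip\noindent\textbf{#1}}

\begin{document}

\title{Optimal Polynomial-Time Robustness Certificates\\ from Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Certified defenses based on noise, beginning with PixelDP, usually test a prediction by looking at its expected scores on the clean input. Such tests are sufficient but not necessary: even the tight ones reject predictions that keep a large margin under every attack. This paper determines how much margin an efficient certificate has to give up. For any model whose pixels are randomized independently by an $(\epsilon,\delta)$-differentially private mechanism, with $\epsilon$ and $\delta<1$ fixed, we certify the \emph{true worst-case margin} in polynomial time to within $\psi(\delta)+\gamma$. Here $\gamma>0$ is any constant and
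\[
\psi(\delta)=2\delta+2(1-\delta)\ln(1-\delta)=\delta^2+O(\delta^3).
\]
The loss does not depend on $\epsilon$, the noise distribution, the attack norm or the network. Under the randomized Exponential Time Hypothesis, no polynomial-time certificate achieves a loss below $\psi(\delta)$. Quasi-polynomial time suffices to make the loss arbitrarily small.
\end{abstract}

\section{Introduction}

A certified defense returns, with each prediction, a guarantee that no small change to the input can alter it. Lecuyer, Atlidakis, Geambasu, Hsu and Jana~\cite{pixeldp} obtained such guarantees for arbitrary networks from differential privacy (DP). Their defense, PixelDP, makes the scoring function $(\epsilon,\delta)$-DP with respect to the pixels. It certifies a prediction when the top expected score exceeds $e^{2\epsilon}$ times the runner-up, plus $(1+e^\epsilon)\delta$.

This condition has since been sharpened under the name \emph{randomized smoothing}. For the common noise distributions, the best condition on the clean expected scores is known~\cite{cohen,lee,teng,yang}. It is best only in the sense that \emph{some} network with those scores can be attacked. The network at hand may be far more robust. Derivatives and additional noise distributions recover part of the difference~\cite{mohapatra,levine2,dsrs}. All of it can be recovered from derivatives of every order~\cite{mohapatra}, or approximated using exponentially many distributions~\cite{ettedgui}, but neither result gives an efficient test.

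We ask how close an efficient test can come to the exact robustness condition when the noise is drawn independently for each pixel and is otherwise only known to satisfy DP. The answer depends on $\delta$ alone.

\S\ref{sec:connection} gives the new robustness condition (first contribution). It certifies every prediction whose margin stays above $\psi(\delta)+\gamma$ under attack. At the value $\delta=0.05$ used in~\cite{pixeldp}, $\psi(\delta)<0.0026$. For the Laplace and Gaussian mechanisms the condition is necessary and sufficient up to any fixed tolerance.

\S\ref{sec:procedure} gives the algorithm behind it (second contribution). If we could draw a few noisy copies of an optimal adversarial example, we could build an equally good one by solving a sequence of knapsack problems. We cannot draw them, but DP implies that blind draws imitate them often enough for repetition to succeed.

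\S\ref{sec:evaluation} compares the condition with earlier ones and shows that $\psi(\delta)$ is the exact limit of polynomial time, under a standard complexity assumption (third contribution). The limit has a simple meaning. The parameter $\delta$ allows some pixels to reveal that they were attacked. One revealing pixel can be handled efficiently, two can encode a clique problem, and $\psi(\delta)/2$ is the largest possible probability of two or more.

Our results are theoretical, and the polynomials have large degree. \S\ref{sec:analysis} discusses their scope, and \S\ref{sec:related} credits the techniques we use.

\section{Connecting DP to the Worst-Case Margin}
\label{sec:connection}

\subsection{Adversarial ML Background}

An input $x\in\cX^n$ has $n\ge2$ pixels, each taking one of $q=|\cX|$ values. Real-valued pixels are treated in Corollary~\ref{cor:real}. A randomized scoring function $A$ maps inputs to $[0,1]^K$, and the model predicts the label with the largest expected score.

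\heading{Attacks.}
The attacker may replace $x$ by any point of
\[
\cB=\Big\{z\in\cX^n:\ \sum_i c_i(z_i)\le C\Big\},
\]
where the costs $c_i\ge0$ and the budget $C\ge0$ are given, and $c_i(x_i)=0$. The $p$-norm ball of radius $L$ has $c_i(a)=|a-x_i|^p$ and $C=L^p$. For $p=0$ take $c_i(a)=\one\{a\ne x_i\}$ and $C=L$. For $p=\infty$ take $c_i(a)=\one\{|a-x_i|>L\}$ and $C=0$.

\heading{Margin and Loss.}
For the label $k$ to be certified, let
\[
m(z)=\E A_k(z)-\max_{j\ne k}\E A_j(z),\qquad m^*=\min_{z\in\cB}m(z).
\]
The prediction is robust exactly when $m^*>0$. A certificate has \emph{loss} $\ell$ if, with a prescribed probability $\eta\in[2/3,1)$, it outputs a number $M$ with $m^*-\ell\le M\le m^*$. The test $M>0$ is then sound, and it passes whenever $m^*>\ell$.

\subsection{DP Background}

We consider scoring functions $A(z)=h(Y)$, where $h$ is any measurable map into $[0,1]^K$ and $Y$ has the product law $P_z=\bigotimes_i P_{i,z_i}$. We call this \emph{per-pixel noise}. The channels $P_{i,a}$ are arbitrary. Examples are additive Laplace, Gaussian or uniform noise, randomized response, and independent erasure of pixels.

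Our algorithms may evaluate $h$, sample from $P_{i,a}$, and evaluate its density $p_{i,a}$ with respect to a measure common to all $a$. These operations and arithmetic have unit cost. If the channels and costs are finite rational tables and $h$ is a circuit, they all take polynomial time in the usual bit model. We write $P_i=P_{i,x_i}$ and $p_i=p_{i,x_i}$.

Our hypothesis on the noise is $(\epsilon,\delta)$-DP over the attack set, with $\epsilon\ge0$ and $0\le\delta<1$:
\begin{equation}\label{eq:dp}
P_z(U)\le e^\epsilon P_x(U)+\delta\qquad\text{for all $z\in\cB$ and all events $U$.}
\end{equation}
By integration over level sets, the same inequality holds for the expectation of any $[0,1]$-valued function~\cite[Lemma~1]{pixeldp}.

We use the squared Hellinger distance $H^2(P,P')=\int(\sqrt p-\sqrt{p'})^2$. It is convex in each argument, it is subadditive over products, and it bounds total variation by $\TV\le H$.

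\heading{Flags.}
Fix $\gamma\in(0,1/2]$ and put
\[
\lambda=\ln\frac1{1-\delta},\qquad \Lambda=\lambda+\ln2,\qquad
T=\Big\lceil\frac{4e^\epsilon\Lambda}{(1-\delta)\gamma}\Big\rceil,\qquad
W=\lceil 1+5T(\epsilon+2\lambda)\rceil .
\]
Note that $T\ge2$. Split each channel as $P_{i,a}=R_{i,a}+S_{i,a}$, with densities $\min(p_{i,a},Tp_i)$ and $(p_{i,a}-Tp_i)_+$. Let $r_{i,a}=dR_{i,a}/dP_i\in[0,T]$, and let $s_{i,a}$ be the mass of $S_{i,a}$, so that $\E_{P_i}r_{i,a}=1-s_{i,a}$. The \emph{weight} of the value $a$ at pixel $i$ is
\[
w_i(a)=\E_{P_i}(r_{i,a}-1)^2+s_{i,a}.
\]
The \emph{flagged channel} $Q_{i,a}$ draws $y\sim P_{i,a}$ and attaches a flag, which is raised with probability $f_{i,a}(y)=(1-Tp_i(y)/p_{i,a}(y))_+$. (Set $f_{i,a}=0$ where $p_{i,a}=0$.) When outputs carry flags, we regard $P_i$ and $R_{i,a}$ as measures on outputs with a lowered flag, and $S_{i,a}$ as a measure on outputs with a raised flag. Then $Q_{i,a}=R_{i,a}+S_{i,a}$ and $Q_{i,x_i}=P_i$. Since $|\sqrt r-1|\le|r-1|$,
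\begin{equation}\label{eq:hell}
H^2(Q_{i,a},P_i)\le w_i(a).
\end{equation}
Let $Q_z=\bigotimes_iQ_{i,z_i}$, and let $N$ be the number of raised flags. The next lemma contains everything we need from DP.

\begin{lemma}\label{lem:split}
{\bf (Weight and Flag Bounds)}
If \eqref{eq:dp} holds, every $z\in\cB$ satisfies
\[
\text{(a)}\quad \sum_i w_i(z_i)\le W,\qquad\qquad
\text{(b)}\quad Q_z(N\ge2)\le\frac{\psi(\delta)}2+\frac\gamma4 .
\]
\end{lemma}

\begin{proof}
Write $r_i,s_i,f_i$ for the quantities at $a=z_i$, and $p_z,p_x$ for the product densities.

(a) By \eqref{eq:dp}, $\int\min(p_z,e^\epsilon p_x)\ge1-\delta$. Hence $\int\sqrt{p_zp_x}\ge e^{-\epsilon/2-\lambda}$. With $H_i^2=H^2(P_{i,z_i},P_i)$, this integral equals $\prod_i(1-H_i^2/2)$, so $\sum_iH_i^2\le\epsilon+2\lambda$. Clipping a likelihood ratio at $T$ moves it toward $1$, which gives
\[
\E_{P_i}(r_i-1)^2\le(1+\sqrt T)^2\,\E_{P_i}(\sqrt{r_i}-1)^2\le4TH_i^2 .
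\]
The inequality $u^2-Tv^2\le u^2-2v^2\le2(u-v)^2$ gives $s_i\le2H_i^2$. The total weight is therefore at most $(4T+2)(\epsilon+2\lambda)\le W$.

(b) For $t\in[0,1]$, consider the function $y\mapsto1-\prod_i(1-tf_i(y_i))$. Wherever $f_i>0$ we have $p_i\le p_{i,z_i}/T$, so $\E_{P_i}f_i\le s_i/T$. Applying \eqref{eq:dp} to this function yields
\begin{equation}\label{eq:thin}
1-\prod_i(1-ts_i)\le\delta+\frac{e^\epsilon t}{T}\sum_is_i .
\end{equation}
If $\sum_is_i>\Lambda$, take $t=\Lambda/\sum_is_i$. The left side is at least $1-e^{-\Lambda}=\delta+(1-\delta)/2$ and the right side is at most $\delta+(1-\delta)\gamma/4$, a contradiction. Thus $\sum_is_i\le\Lambda$, and \eqref{eq:thin} with $t=1$ gives
\[
u:=Q_z(N=0)=\prod_i(1-s_i)\ge(1-\delta)(1-\gamma/4).
\]
Next, $Q_z(N=1)=u\sum_is_i/(1-s_i)\ge-u\ln u$. As $u(1-\ln u)$ increases on $(0,1]$,
\[
Q_z(N\le1)\ge(1-\gamma/4)(1-\delta)(1+\lambda).
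\]
Finally, $(1-\delta)(1+\lambda)=1-\psi(\delta)/2\le1$.
\end{proof}

\subsection{Robustness Condition}

Lemma~\ref{lem:split}(a) makes it possible to search for the best attack. We state this now and prove it in \S\ref{sec:procedure}. Throughout, $D$ denotes a number bounded by a fixed polynomial in $e^\epsilon/((1-\delta)\gamma)$. A function of the flagged outputs is \emph{truncated} if it vanishes whenever $N\ge2$.

\begin{lemma}\label{lem:search}
{\bf (Attack Search)}
Assume \eqref{eq:dp}. Let $g$ be a $[0,1]$-valued function of the flagged outputs that we can evaluate, let $\Phi(z)=\int g\,dQ_z$, and let $\zeta\in(0,1)$. A randomized algorithm finds $\hat z\in\cB$ and a number $\hat\Phi$ such that, with probability at least $1-\zeta$,
\[
\Phi(\hat z)\le\min_{\cB}\Phi+55\gamma,\qquad|\hat\Phi-\Phi(\hat z)|\le\gamma .
\]
It takes time $(nq)^{D}\log^2(2/\zeta)$ if $g$ is truncated, and $(nq)^{D\log(nq)}\log^2(2/\zeta)$ otherwise.
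\end{lemma}

Lemma~\ref{lem:split}(b) bounds the cost of truncation, and the two lemmas together give our main result.

\begin{proposition}\label{prop:main}
{\bf (Near-Exact Robustness Condition)}
Suppose $A$ uses per-pixel noise satisfying \eqref{eq:dp}. A randomized algorithm running in time $(nq)^D\cdot K\log^2\frac{2K}{1-\eta}$ outputs a number $M$ and an attack $\hat z\in\cB$ such that, with probability at least $\eta$,
\begin{equation}\label{eq:main}
M\ \le\ m^*\ \le\ m(\hat z)\ \le\ M+\psi(\delta)+\gamma .
\end{equation}
In particular, if $M>0$ the prediction is robust, and otherwise $\hat z$ brings the margin down to at most $\psi(\delta)+\gamma$. If the time bound has $(nq)^{D\log(nq)}$ in place of $(nq)^D$, then \eqref{eq:main} can be achieved without the term $\psi(\delta)$.
\end{proposition}

\begin{proof}
For each $j\ne k$, let $g_j=\frac12(1+h_k-h_j)\one\{N\le1\}$ and $\Phi_j(z)=\int g_j\,dQ_z$. By Lemma~\ref{lem:split}(b), every $z\in\cB$ satisfies
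\begin{equation}\label{eq:sandwich}
2\Phi_j(z)-1\ \le\ \E A_k(z)-\E A_j(z)\ \le\ 2\Phi_j(z)-1+\psi(\delta)+\gamma/2 .
\end{equation}
Apply Lemma~\ref{lem:search} to each $g_j$ with $\zeta=(1-\eta)/K$, obtaining $\hat z_j$ and $\hat\Phi_j$. All calls succeed with probability at least $\eta$. Output $M=\min_j(2\hat\Phi_j-1)-112\gamma$, together with $\hat z=\hat z_j$ for a minimizing $j$.

Since $\hat\Phi_j\le\min_\cB\Phi_j+56\gamma$ for every $j$, the left half of \eqref{eq:sandwich} gives $M\le m^*$. For the minimizing $j$, the right half gives
\[
m(\hat z)\le2(\hat\Phi_j+\gamma)-1+\psi(\delta)+\gamma/2\le M+\psi(\delta)+115\gamma .
\]
Running the whole construction with $\gamma/115$ in place of $\gamma$ proves \eqref{eq:main}. For the last claim, omit the factor $\one\{N\le1\}$. The left half of \eqref{eq:sandwich} is then an equality.
\end{proof}

\begin{corollary}\label{cor:real}
Let pixels and attacks be real-valued, and fix $\gamma>0$. The following losses are achievable in time polynomial in $n$ and $K$.
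\begin{enumerate}
\item Laplace noise of scale $\sigma$, $1$-norm radius $L$, with $L/\sigma$ fixed: loss $\gamma$.
\item Gaussian noise of standard deviation $\sigma$, $p$-norm radius $L$ for $1\le p\le\infty$, with $\rho=n^{\max(0,1/2-1/p)}L/\sigma$ fixed: loss $\gamma$.
\item Uniform noise on $[-\sigma,\sigma]$, $1$-norm radius $L$, with $L/\sigma<2$ fixed: loss $\psi(L/2\sigma)+\gamma$.
\end{enumerate}
\end{corollary}

\begin{proof}
In each case, moving one pixel by $t$ changes its channel by at most $|t|/\sigma$ in total variation. Rounding each coordinate of a perturbation toward zero, to a multiple of $\gamma\sigma/n$, keeps it feasible and changes the margin by at most $2\gamma$. We may therefore work on a grid with $q=O(1+nL/(\gamma\sigma))$ values per pixel and subtract $2\gamma$ from $M$.

Condition \eqref{eq:dp} holds with $(\epsilon,\delta)=(L/\sigma,0)$ in case 1 and $(0,L/2\sigma)$ in case 3. In case 2 the log-likelihood ratio is Gaussian under $P_z$, with mean at most $\rho^2/2$ and variance at most $\rho^2$. So \eqref{eq:dp} holds with $\delta=\gamma$ and $\epsilon=\rho^2/2+\rho\sqrt{2\ln(1/\gamma)}$, and $\psi(\gamma)\le2\gamma$. Apply Proposition~\ref{prop:main} and rescale $\gamma$.
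\end{proof}

\section{Certification Procedure}
\label{sec:procedure}

\subsection{Architecture}

This section proves Lemma~\ref{lem:search}. We first describe a \emph{guided run}, which receives random samples that depend on an optimal attack $z^*$. It starts from a pixelwise mixture of $B$ copies of $z^*$ and replaces the copies, one at a time, by attacks that it computes. Each copy has a small share of the mixture, so the objective is almost linear in it, and the samples serve to estimate the linear term. At the end no copy of $z^*$ remains, and we round the mixture to a single attack. A \emph{blind run} does the same with samples that do not depend on $z^*$. We will show that it succeeds often enough.

The parameters are
\[
\beta=\frac{\gamma^2}{W},\quad
\tau=\gamma\beta^2,\quad
B=\Big\lceil\frac{W^2}{\beta\gamma}\Big\rceil,\quad
\theta=\frac{1-\beta}{B},\quad
J_1=\Big\lceil\frac{W^2}{\beta^2\gamma^2}\Big\rceil,\quad
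J_2=\lceil J_1\ln(2nq)\rceil .
\]
Only $J_2$ depends on the size of the input.

\subsection{Fixing Heavy Pixels}

A \emph{light instance} fixes the values of some pixels, leaving a budget $C'\ge0$. It allows each other pixel a set of values that contains $x_i$, all of which satisfy
\[
w_i(a)\le3\tau^2\qquad\text{and}\qquad c_i(a)\le\tau C' .
\]
Its feasible attacks form a subset of $\cB$.

\begin{lemma}\label{lem:light}
{\bf (Reduction to Light Instances)}
In time $(nq)^D$ we can list at most $(nq+1)^{W/\tau^2}$ instances such that, with probability at least $0.9$, all are light and one contains an attack $z$ with $\Phi(z)\le\min_\cB\Phi+\gamma$.
\end{lemma}

\begin{proof}
Each weight is a sum of two means of samplable variables bounded by $T^2$. Estimate all weights to within $\tau^2$, with probability at least $0.9$. Enumerate all ways to fix at most $W/\tau^2$ pixels within the budget. At each other pixel allow $x_i$ and all values with estimated weight at most $2\tau^2$ and cost at most $\tau C'$.

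Let $z$ minimize $\Phi$ on $\cB$. By Lemma~\ref{lem:split}(a), one listed instance fixes exactly the pixels with $w_i(z_i)>\tau^2$, at their values in $z$. At most $1/\tau$ of the remaining pixels have $c_i(z_i)>\tau C'$. Reset those to $x_i$. The result is feasible for this instance. By \eqref{eq:hell}, $\Phi$ changes by at most $\sqrt{\tau^2/\tau}\le\gamma$.
\end{proof}

Until the final step of \S\ref{sec:blind}, we work in one light instance. We write $\cB$ for its feasible set, $C$ for its remaining budget, and $z^*$ for its optimum. The index $i$ runs over the pixels that are not fixed, and we replace $g$ by its average over the flagged outputs of the fixed pixels. This preserves truncation and Lemma~\ref{lem:split}(a). We use $g$ only inside Monte Carlo averages, so it is enough to redraw those outputs at every evaluation.

\subsection{Mixed Attacks}

Given $a^1,\dots,a^B\in\cB$, define their \emph{mixture} and its value by
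\begin{equation}\label{eq:mix}
\nu=\bigotimes_i\nu_i,\qquad
\nu_i=\beta P_i+\theta\sum_{t=1}^BQ_{i,a_i^t},\qquad
V(a^1,\dots,a^B)=\int g\,d\nu .
\end{equation}

\begin{lemma}\label{lem:round}
{\bf (Mixing and Rounding)}
We have $V(z^*,\dots,z^*)\le\Phi(z^*)+\gamma$. Given any $a^1,\dots,a^B\in\cB$, we can draw $\hat Z\in\cB$ with $\E\Phi(\hat Z)\le V(a^1,\dots,a^B)+\gamma$.
\end{lemma}

\begin{proof}
By convexity and \eqref{eq:hell}, $H^2\big(\beta P_i+(1-\beta)Q_{i,z^*_i},\,Q_{i,z_i^*}\big)\le\beta w_i(z_i^*)$. The two products are thus within $\sqrt{\beta W}=\gamma$ in total variation.

For the second claim, independently set $Z_i=x_i$ with probability $\beta$, and $Z_i=a_i^t$ with probability $\theta$ for each $t$. Then $\E\Phi(Z)=V(a^1,\dots,a^B)$. The cost of $Z$ has mean at most $(1-\beta)C$ and variance at most $\tau C^2$. By Chebyshev's inequality it exceeds $C$ with probability at most $\tau/\beta^2=\gamma$, and it never does if $C=0$. Output $Z$ if it is feasible and $x$ otherwise.
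\end{proof}

Now fix all arguments of $V$ but one, and write $V(a)$ for the value when that argument is $a$. Let $\nu$ be the mixture when it is $x$. Put
\[
G_i(y)=\int g(y,\cdot)\,d\nu_{-i},\qquad
d_i(b)=\int G_i\,d(Q_{i,b}-P_i),\qquad
d(a)=\sum_id_i(a_i),
\]
where $y$ is the flagged output of pixel $i$ and $\nu_{-i}$ is the product of the other factors. We will use the decomposition
\begin{equation}\label{eq:decomp}
Q_{i,b}-P_i=\Delta_{i,b}+\Gamma_{i,b},\qquad
\Delta_{i,b}=(r_{i,b}-\E_{P_i}r_{i,b})P_i,\qquad
\Gamma_{i,b}=S_{i,b}-s_{i,b}P_i .
\end{equation}

\begin{lemma}\label{lem:linear}
{\bf (Linearization Bound)}
For all $a\in\cB$, $\ |V(a)-V(x)-\theta\,d(a)|\le5\theta^2W^2/\beta$.
\end{lemma}

\begin{proof}
For $u\in[0,\theta]$ let $\nu_i^u=\nu_i+u(Q_{i,a_i}-P_i)$. Since $\nu_i\ge(\beta+\theta)P_i$, this is a probability measure with $\nu_i^u\ge\beta P_i$. The polynomial $\varphi(u)=\int g\,d\bigotimes_i\nu_i^u$ has $\varphi(0)=V(x)$, $\varphi(\theta)=V(a)$ and $\varphi'(0)=d(a)$. Dropping the subscripts $a_i$,
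\[
\varphi''(u)=\sum_{i\ne j}\int g\;d\big((\Delta_i+\Gamma_i)\otimes(\Delta_j+\Gamma_j)\otimes\nu^u_{-ij}\big).
\]
Under $\bigotimes_i\nu_i^u$, the densities $v_i=d\Delta_i/d\nu_i^u$ are independent and centered, and
\[
\sum_i\E v_i^2\le\frac1\beta\sum_i\Var_{P_i}(r_i)\le\frac W\beta .
\]
The terms with two $\Delta$'s contribute at most $\E|\sum_{i\ne j}v_iv_j|\le\sqrt2\,W/\beta$ in absolute value. The measure $|\Gamma_i|$ has mass $2s_i$, and $\sum_is_i\le W$. So the mixed terms contribute at most
\[
2\sum_i2s_i\,\E\Big|\sum_{j\ne i}v_j\Big|\le4W\sqrt{W/\beta},
\]
and the terms with two $\Gamma$'s contribute at most $4W^2$. Since $W\ge1\ge\beta$, we get $|\varphi''|\le10W^2/\beta$. Taylor's theorem completes the proof.
\end{proof}

\subsection{Guided Run}

The table $d_i(b)$ depends on the mixture $\nu$, which will involve the unknown $z^*$. We estimate it from samples. Write $\nu_i=\beta P_i+(1-\beta)\nu_i'$, where $\nu_i'$ is the average of the $B$ flagged channels in \eqref{eq:mix}.

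A \emph{restriction} $\omega$ consists of a set $F$ of free pixels and a flagged output for every pixel outside $F$. To draw it from $\nu$, put each pixel in $F$ with probability $\beta$ and otherwise draw its output from $\nu_i'$, all independently. Let $g_\omega$ be $g$ as a function of the outputs in $F$, with the others set as in $\omega$. Writing $P_F=\bigotimes_{i\in F}P_i$, define
\[
v_\omega=\int g_\omega\,dP_F,\qquad
G_{\omega,i}(y)=
\begin{cases}
\beta^{-1}\int g_\omega(y,\cdot)\,dP_{F\setminus i}&i\in F,\\
0&i\notin F.
\end{cases}
\]
These quantities depend on $\nu$ only through $\omega$. They satisfy $\E v_\omega=\int g\,d\nu$ and $\E G_{\omega,i}=G_i$.

Draw a \emph{small batch} of $J_1$ restrictions and a \emph{large batch} of $J_2$ restrictions. Let $\bar v$ and $G_i^{(1)}$ be the averages of $v_\omega$ and $G_{\omega,i}$ over the small batch. Let $G_i^{(2)}$ be the average of $G_{\omega,i}$ over the large batch. Following \eqref{eq:decomp}, set
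\begin{equation}\label{eq:table}
\tilde d_i(b)=\int G_i^{(1)}d\Delta_{i,b}+\int G_i^{(2)}dS_{i,b}-s_{i,b}\,\bar v .
\end{equation}

\begin{lemma}\label{lem:table}
{\bf (One Replacement)}
From the two batches alone, in time polynomial in $nqW/\gamma$, we can compute $a\in\cB$ with $\E\,d(a)\le\min_\cB d+14\gamma$.
\end{lemma}

\begin{proof}
We bound the error of each term of \eqref{eq:table}, summed over pixels, uniformly over $a\in\cB$.

\emph{First term.} Use the Hilbert seminorm $\|G\|^2=\sum_i\Var_{P_i}(G_i)$. Under $P_F$, the centered conditional expectations of $g_\omega$ given single pixels are projections onto mutually orthogonal subspaces. Hence $\|G_\omega\|^2\le\beta^{-2}\Var(g_\omega)\le\beta^{-2}$, and $\E\|G^{(1)}-G\|\le1/(\beta\sqrt{J_1})$. By Cauchy--Schwarz,
\[
\Big|\sum_i\int(G_i^{(1)}-G_i)\,d\Delta_{i,a_i}\Big|
=\Big|\sum_i\mathrm{Cov}_{P_i}\big(G_i^{(1)}-G_i,\ r_{i,a_i}\big)\Big|
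\le\sqrt W\,\|G^{(1)}-G\| .
\]
The right side has expectation at most $\gamma$.

\emph{Second term.} For each of the at most $nq$ pairs $(i,b)$ with $s_{i,b}>0$, the number $s_{i,b}^{-1}\int G_i^{(2)}dS_{i,b}$ is an average of $J_2$ independent variables in $[0,1/\beta]$. By Hoeffding's lemma, the largest deviation of these averages from their means has expectation at most $\beta^{-1}\sqrt{\ln(2nq)/J_2}\le\gamma/W$. Since $\sum_is_{i,a_i}\le W$, this term contributes at most $\gamma$.

\emph{Third term.} We have $\E|\bar v-\int g\,d\nu|\le1/\sqrt{J_1}$. Since $\int g\,d\nu=\int G_i\,d\nu_i$, lightness and \eqref{eq:hell} give
\[
\Big|\int G_i\,dP_i-\int g\,d\nu\Big|\le\TV(P_i,\nu_i)\le2\tau .
\]
This term contributes at most $W(1/\sqrt{J_1}+2\tau)\le3\gamma$.

It remains to compute the table. Note that $\Delta_{i,b}=R_{i,b}-(1-s_{i,b})P_i$. Given the batches, each of $s_{i,b}$, $\bar v$, and the integrals against $P_i$, $R_{i,b}$ and $S_{i,b}$ is the mean of a samplable variable in $[0,1/\beta]$. For the last two, draw from $Q_{i,b}$ and multiply by the indicator of a lowered or raised flag. Polynomially many draws therefore estimate each entry of \eqref{eq:table} with expected absolute error at most $\gamma/(nq)$. Round the estimates to multiples of $\gamma/n$, and call the result $\hat d$. Altogether,
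\[
\E\max_{a\in\cB}\Big|\sum_i\hat d_i(a_i)-d(a)\Big|\le7\gamma .
\]
The entries of $\hat d$ are $O(1/\beta)$, so their partial sums take $O(n^2/(\beta\gamma))$ values. A dynamic program that stores the least cost for each prefix of pixels and each partial sum minimizes $\sum_i\hat d_i(a_i)$ over $\cB$ exactly. Its minimizer satisfies the claim.
\end{proof}

The guided run has rounds $t=1,\dots,B$. Round $t$ draws fresh batches from the mixture of
\[
(a^1,\dots,a^{t-1},\ x,\ z^*,\dots,z^*)
\]
and computes $a^t$ by Lemma~\ref{lem:table}. After the last round, Lemma~\ref{lem:round} turns $(a^1,\dots,a^B)$ into an attack $\hat Z$. We say that a run \emph{succeeds} if $\Phi(\hat Z)\le\Phi(z^*)+52\gamma$.

\begin{lemma}\label{lem:guided}
{\bf (Guided Success)}
The guided run succeeds with probability at least $1/2$.
\end{lemma}

\begin{proof}
Let $V_t=V(a^1,\dots,a^t,z^*,\dots,z^*)$. Condition on the rounds before $t$, and apply Lemma~\ref{lem:linear} in position $t$ to both $a^t$ and $z^*$. With Lemma~\ref{lem:table}, this gives
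\[
\E(V_t-V_{t-1})\le14\theta\gamma+10\theta^2W^2/\beta .
\]
Since $\theta\le1/B$, the sum over $t$ is at most $14\gamma+10W^2/(\beta B)\le24\gamma$. Lemma~\ref{lem:round} now gives $\E\Phi(\hat Z)\le\Phi(z^*)+26\gamma$. The difference $\Phi(\hat Z)-\Phi(z^*)$ is nonnegative, so Markov's inequality applies.
\end{proof}

\subsection{Blind Run}
\label{sec:blind}

The blind run differs only in how restrictions are drawn. It draws $F$ as before, and draws the output of each pixel outside $F$ from
\[
\tilde P_i=\Big(1-\frac1n\Big)P_i+\frac1{nq}\sum_{b\in\cX}Q_{i,b}.
\]

For truncated $g$ we treat the large batch differently, and this is the step that yields polynomial time. The large batch enters \eqref{eq:table} only through integrals against $S_{i,b}$, in which the flag of the free pixel $i$ is raised. If a restriction already contains a raised flag, all these integrals vanish. We can therefore replace its outputs by a symbol $\bot$, meaning ``contribute zero'', without changing the guided run. For each restriction of the large batch, the blind run draws $F$ and then tosses a fair coin. On heads it uses $\bot$. On tails it draws the outputs outside $F$ from the clean channels $P_i$.

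\begin{lemma}\label{lem:blind}
{\bf (Blind Success)}
The blind run succeeds with probability at least $(nq)^{-D}$ if $g$ is truncated, and at least $(nq)^{-D\log(nq)}$ otherwise.
\end{lemma}

\begin{proof}
We bound the Kullback--Leibler divergence of a guided restriction from a blind one, conditionally on the past and on $F$. If $r\ge0$ and $\E r\le1$, then $r\ln r\le(r-1)+(r-1)^2$ gives
\begin{equation}\label{eq:entropy}
\E\,r\ln r\le\E(r-1)^2 .
\end{equation}

\emph{Ordinary restrictions.} The density $dQ_{i,b}/d\tilde P_i$ is at most $r_{i,b}/(1-1/n)$ when the flag is lowered, and at most $nq$ when it is raised. By \eqref{eq:entropy},
\[
\KL(Q_{i,b}\,\|\,\tilde P_i)\le w_i(b)+\frac2n+s_{i,b}\ln(nq).
\]
Each $\nu_i'$ averages the channels of $B$ feasible attacks. By convexity and Lemma~\ref{lem:split}(a), the divergence for one restriction is at most $W+2+W\ln(nq)$.

\emph{Large batch, truncated $g$.} Let $r_i'$ be the density, with respect to $P_i$, of the part of $\nu_i'$ with a lowered flag. Away from $\bot$, the guided outputs have density $\varrho=\prod_{i\notin F}r_i'$ with respect to the clean channels. With expectations under those channels, the divergence is at most
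\[
\ln2+\E\,\varrho\ln\varrho
=\ln2+\sum_{i\notin F}\E[r_i'\ln r_i']\prod_{j\notin F,\ j\ne i}\E r_j'
\le\ln2+\sum_i\E(r_i'-1)^2\le1+W .
\]
Here we used \eqref{eq:entropy}, $\E r_j'\le1$, convexity, and Lemma~\ref{lem:split}(a). This bound has no factor $\ln(nq)$.

All other random choices follow the same rules in both runs. By the chain rule, the divergence $\mathcal D$ between the two complete runs satisfies
\[
\mathcal D=
\begin{cases}
O\big(BW(J_1\log(nq)+J_2)\big)=O\big(BWJ_1\log(nq)\big)&\text{if $g$ is truncated},\\[2pt]
O\big(BW(J_1+J_2)\log(nq)\big)=O\big(BWJ_1\log^2(nq)\big)&\text{otherwise}.
\end{cases}
\]
Let $\pi\ge1/2$ and $\pi'$ be the success probabilities of the guided and blind runs. The data processing inequality gives $\mathcal D\ge\pi\ln(1/\pi')-\ln2$, so $\pi'\ge e^{-2\mathcal D}/4$. Finally, $BWJ_1$ is polynomial in $W/\gamma$, and hence in $e^\epsilon/((1-\delta)\gamma)$.
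\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:search}]
Return to the original attack set $\cB$. Let $\pi_0$ be the lower bound in Lemma~\ref{lem:blind}. List the instances of Lemma~\ref{lem:light} and make $\lceil3/\pi_0\rceil$ blind runs on each. Every output, completed with the fixed pixels, lies in $\cB$. With probability at least $0.9(1-e^{-3})>1/2$, one of them has value at most $\min_\cB\Phi+53\gamma$. Repeat all of this $\lceil\log_2(2/\zeta)\rceil$ times.

Using fresh draws, estimate $\Phi$ at every output to within $\gamma$, with total failure probability at most $\zeta/2$ by Hoeffding's inequality and a union bound. Return the output with the smallest estimate, together with that estimate. The selection adds at most $2\gamma$ to its value. The time bounds follow after enlarging $D$.
\end{proof}

\section{Evaluation}
\label{sec:evaluation}

Our evaluation is mathematical and addresses three questions:
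\begin{itemize}
\item[\bf Q1:] How much is gained over conditions on the clean scores?
\item[\bf Q2:] Can another efficient certificate lose less?
\item[\bf Q3:] Is an assumption on the noise, beyond DP, needed?
\end{itemize}

\subsection{Comparison with Earlier Conditions (Q1)}

Call a certificate \emph{score-based} if it depends on $h$ only through $\E A(x)$. This includes the condition of~\cite{pixeldp} and its Neyman--Pearson refinements. Such a certificate must give the same answer for any two networks with the same clean scores.

\heading{Dependence on $\epsilon$.}
Take Laplace noise of scale $\sigma$, so that $\epsilon=L/\sigma$ and $\delta=0$. The network that outputs label 1 exactly when $y_1<x_1+\sigma\ln(3/2)$ has clean scores $(2/3,1/3)$ and is not robust at radius $\sigma\ln(3/2)$. No score-based certificate reaches that radius for \emph{any} network with these scores. Corollary~\ref{cor:real} certifies any fixed multiple of $\sigma$, provided that the margin stays above $\gamma$ on that ball.

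\heading{Dependence on $\delta$.}
Take uniform noise on $[-\sigma,\sigma]$, so that $\epsilon=0$ and $\delta=L/2\sigma$. The network that always outputs label 1 has $m^*=1$. The network that switches to label 2 when $y_1>x_1+\sigma$ has the same clean scores and $m^*=1-2\delta$. Every score-based certificate thus has loss at least $2\delta$, and none certifies $L=\sigma$. Our loss is $\delta^2+O(\delta^3)+\gamma$. Since $\psi(0.8)<0.96$, our test can still pass at $L=1.6\sigma$.

One can always report the larger of $M$ and another valid bound on $m^*$, adding the two failure probabilities. No prediction certified by an earlier method needs to be given up.

\subsection{Optimality (Q2)}

The randomized Exponential Time Hypothesis (ETH) asserts that, for some $c>0$, no bounded-error randomized algorithm decides 3-SAT on $v$ variables in time $2^{cv}$~\cite{eth}.

\begin{proposition}\label{prop:lower}
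{\bf (Optimality of the Loss)}
Assume randomized ETH, and fix $\epsilon\ge0$, $\delta\in(0,1)$ and $p\in[0,\infty)$. The following hold even for two labels, binary pixels, $p$-norm attacks, and a network given as an explicit circuit.
\begin{enumerate}
\item For no constant $\ell<\psi(\delta)$ does a polynomial-time certificate have loss $\ell$.
\item If $\delta\le1/2$ and $0\le\ell<\psi(\delta)$, no polynomial-time algorithm even distinguishes $m^*<0$ from $m^*>\ell$.
\item For some constant $\ell>0$ depending on $\delta$, loss $\ell$ requires time $n^{\tilde\Omega(\log n)}$.
\end{enumerate}
\end{proposition}

The proof is in the Appendix. Together with Proposition~\ref{prop:main}, it shows that under randomized ETH the infimum of the losses achievable in polynomial time is exactly $\psi(\delta)$. It also shows that our quasi-polynomial time bound has nearly the right dependence on $n$.

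\subsection{Arbitrary DP Mechanisms (Q3)}

The condition of~\cite{pixeldp} applies to every DP scoring function, whereas ours needs per-pixel noise. Some structural assumption is unavoidable. Let $\cB=\{0,1\}^n$, and let $\mu,\mu'$ be any two distributions on labels that satisfy the DP inequality in both directions. Let $A$ output a one-hot label drawn from $\mu$ on every input. Let $A^z$ do the same, except that it uses $\mu'$ on one input $z\ne x$. All these functions are $(\epsilon,\delta)$-DP.

For uniformly random $z$, a procedure making $t$ calls distinguishes $A$ from $A^z$ with advantage at most $t/(2^n-1)$. Unless it makes exponentially many calls, it must therefore allow for the margin of $\mu'$, although the true worst-case margin of $A$ is that of $\mu$. For general black-box mechanisms, one cannot efficiently improve on the worst case consistent with the clean scores.

\section{Analysis}
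\label{sec:analysis}

Three remarks delimit the guarantee. First, like the basic condition of~\cite{pixeldp}, it concerns the predictor defined by expected scores. The flags and the truncation exist only inside the certification procedure, so the deployed model and its accuracy are unchanged. The failure probability $1-\eta$ is over the procedure's own random choices, for every fixed network and input.

Second, $\epsilon$ disappears from the loss but remains in the running time. The exponent $D$ is polynomial in $e^\epsilon/((1-\delta)\gamma)$, and we have not tried to optimize it. The procedure is not practical as written, and we report no experiments.

Third, $\psi(\delta)$ is optimal over the class of all per-pixel $(\epsilon,\delta)$-DP mechanisms. A particular mechanism may admit a smaller loss, as the Gaussian one does. Noise added after a layer that mixes pixels, which~\cite{pixeldp} also supports, is outside our model.

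\section{Related Work}
\label{sec:related}

\heading{Conditions on the Clean Scores.}
The connection between DP and certified robustness is due to Lecuyer et al.~\cite{pixeldp}. Li et al.~\cite{li} improved their bound using R\'enyi divergence, and Cohen et al.~\cite{cohen} found the tight bound for Gaussian noise. Later work treats discrete noise~\cite{lee}, Laplace noise~\cite{teng}, erasure of pixels~\cite{ablation}, general additive noise~\cite{yang} and $f$-divergences~\cite{dvijotham}. The hypothesis-testing view of DP extends these certificates to composed mechanisms~\cite{lyu,saxena}. These results mostly optimize over all networks consistent with the clean output. We approximate the worst-case margin of the given network.

\heading{Certificates That Use More Information.}
Mohapatra et al.~\cite{mohapatra} and Levine et al.~\cite{levine2} use derivatives of a Gaussian-smoothed model, and Li et al.~\cite{dsrs} use a second noise distribution. Lee et al.~\cite{lee} obtain stronger certificates for decision trees. Closest to our goal are the observation in~\cite{mohapatra} that all derivatives together determine the exact certificate, and the theorem of Ettedgui et al.~\cite{ettedgui} that finitely many noise distributions approximate it. The number of distributions in their proof is exponential in the dimension. To our knowledge, no published certificate has arbitrarily small loss in polynomial time for the Laplace mechanism with an arbitrary network, and the threshold $\psi(\delta)$ is new.

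\heading{Approximation Algorithms.}
Our procedure adapts several known ideas. Guessing a small sample of an optimal solution is the exhaustive sampling method of Arora, Karger and Karpinski~\cite{akk}. Replacing that solution piece by piece follows Goldreich, Goldwasser and Ron~\cite{ggr}. Small linear steps on a multilinear extension come from the continuous greedy method~\cite{ccpv}, and our treatment of heavy pixels and rounding follows work on knapsack constraints~\cite{kst}. Sampling arguments of Maurey's type give approximation schemes for dense subgraphs~\cite{barman} and operator norms~\cite{bh}, and Bernasconi et al.~\cite{bccf} give quasi-polynomial schemes for polynomials of fixed degree. Our objective is a black box of unbounded degree. We use DP to bound the cost of guessing the sample, and the two batches to keep that cost polynomial.

\heading{Structure of DP and Hardness.}
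Viewing an $(\epsilon,\delta)$-DP mechanism as a part with bounded likelihood ratio plus a revealing event is standard in the study of composition~\cite{kov}. Lemma~\ref{lem:split} makes such a split pixel by pixel, starting from a guarantee on the whole image. Our lower bounds are reductions from the hardness results of Manurangsi~\cite{manurangsi} and Braverman et al.~\cite{bkrw}.

\section{Conclusion}

For per-pixel noise, DP allows the worst-case margin of an arbitrary network to be certified in polynomial time to within $\psi(\delta)$ plus any constant. Under randomized ETH this loss cannot be reduced. It remains open whether a practical procedure can approach this limit, and what the limit is when noise is added deeper in the network.

\appendix[Proof of Proposition~\ref{prop:lower}]

The \emph{density} of a set of $L$ vertices in a graph is the number of edges it spans, divided by $\binom L2$. Given an $n$-vertex graph and an integer $L\le n$, the \emph{clique problem with soundness $\xi$} is to distinguish the case that the graph has an $L$-clique from the case that every set of $L$ vertices has density at most $\xi$. We use two published results, both assuming ETH.
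\begin{itemize}
\item For some constant $c>0$, the problem with soundness $n^{-1/(\log\log n)^c}$ has no polynomial-time algorithm~\cite{manurangsi}.
\item For some constant $c_0>0$, the problem with soundness $1-c_0$ requires time $n^{\tilde\Omega(\log n)}$~\cite{bkrw}.
\end{itemize}
Both are proved by reductions from 3-SAT, so under randomized ETH they also hold for bounded-error randomized algorithms. Instances with bounded $L$ can be solved by enumeration. We may therefore assume that $L$ exceeds any constant we choose, and $o(1)$ below refers to $L\to\infty$.

\begin{proof}
Decreasing $\delta$ only strengthens \eqref{eq:dp}, and $\psi$ is continuous. We may thus assume that $\lambda=-\ln(1-\delta)$ is rational.

\heading{The Mechanism.}
Use one binary pixel per vertex, let $x=0$, and allow the attacker to set at most $L$ pixels to $1$. On binary inputs this is a $p$-norm ball for every finite $p$. The noise shows each pixel independently with probability $\kappa=\lambda/(L+\lambda)$, and erases it otherwise. If two inputs differ in at most $L$ pixels, all of those pixels are erased with probability at least
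\[
(1-\kappa)^L=(1+\lambda/L)^{-L}\ge e^{-\lambda}=1-\delta .
\]
The mechanism is therefore $(0,\delta)$-DP, and hence $(\epsilon,\delta)$-DP.

\heading{The Network.}
In this proof, let $N$ be the number of pixels shown with value $1$. For constants $b_0,b_1\in[-1,1]$ chosen below, set $h_1=(1+f)/2$ and $h_2=(1-f)/2$, where
\[
f=\begin{cases}
b_N&N\le1,\\
-1&N\ge2\text{ and two of these $N$ pixels are adjacent in the graph},\\
+1&\text{otherwise}.
\end{cases}
\]
This is a circuit of polynomial size. We certify label 1, so the margin is $\E f$.

Consider an attack on a set $I$ of pixels, and let $u=\kappa|I|\le\lambda$. The binomial variable $N$ is within total variation $|I|\kappa^2=o(1)$ of a Poisson variable with mean $u$. Uniformly in $I$, the margin is therefore
\begin{equation}\label{eq:margin}
\chi(u)-2e(I)+o(1),\qquad
\chi(u)=1-e^{-u}\big[(1-b_0)+(1-b_1)u\big],
\end{equation}
where $e(I)$ is the probability that both ends of some edge inside $I$ are shown. If $I$ is an $L$-clique, then $u=\lambda-o(1)$ and
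\[
e(I)=\Pr(N\ge2)=1-e^{-\lambda}(1+\lambda)+o(1)=\psi(\delta)/2+o(1).
\]
If all sets of $L$ vertices have density at most $\xi$, every attack spans at most $\xi\binom L2$ edges, and $e(I)\le\xi\lambda^2/2$. Provided that $\chi$ is nonincreasing on $[0,\lambda]$, the two cases of the clique problem with soundness $o(1)$ give, respectively,
\begin{equation}\label{eq:gap}
m^*\le\chi(\lambda)-\psi(\delta)+o(1)\qquad\text{and}\qquad m^*\ge\chi(\lambda)-o(1).
\end{equation}

\heading{Part 1.}
Take $b_0=b_1=1$, so that $\chi\equiv1$. A certificate with loss $\ell<\psi(\delta)$ outputs $M\le1-\psi(\delta)+o(1)$ in the first case and $M\ge1-\ell-o(1)$ in the second. It thus solves the clique problem, contradicting~\cite{manurangsi}.

\heading{Part 2.}
Take $b_1=-\lambda$ and $b_0=e^\lambda-1-\lambda+\lambda^2$. As $\lambda\le\ln2$, we have $b_1\in[-1,0]$ and $b_0\in(0,1]$. For $u\le\lambda$,
\[
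e^u\chi'(u)=b_1-b_0+(1-b_1)u\le-(e^\lambda-1-\lambda)\le0,
\]
and direct substitution gives $\chi(\lambda)=2-2e^{-\lambda}(1+\lambda)=\psi(\delta)$. So \eqref{eq:gap} reads $m^*\le o(1)$ versus $m^*\ge\psi(\delta)-o(1)$.

Now lower $b_0$ by a constant $\alpha\in(0,\psi(\delta)-\ell)$, chosen so that the new value is positive and rational. Since $\Pr(N=0)\ge1-\delta\ge1/2$, every margin drops by between $\alpha/2$ and $\alpha$. For large $L$, the two cases become $m^*<0$ and $m^*>\ell$.

\heading{Part 3.}
Take $b_0=b_1=1$ again. The margin is exactly $1-2e(I)$, and $e(I)$ increases with $I$, so it suffices to consider $|I|=L$. For a clique, $e(I)=\Pr(N\ge2)$. Given $N=2$, the pair shown is uniform in $I$. Hence, if $I$ has density at most $1-c_0$,
\[
e(I)\le\Pr(N\ge2)-c_0\Pr(N=2).
\]
The values of $m^*$ in the two cases differ by at least $2c_0\Pr(N=2)=c_0\lambda^2e^{-\lambda}-o(1)$. A certificate with loss $\ell=c_0\lambda^2e^{-\lambda}/2$ therefore solves the clique problem with soundness $1-c_0$, and the time bound follows from~\cite{bkrw}.
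\end{proof}

\end{document}
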